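\documentclass[aps,prx,10pt,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\var}{Var}
\newcommand{\erg}{\mathcal{E}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\DW}{\mathcal{D}_{\mathrm W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\nrm}[1]{\Vert #1\Vert}

\begin{document}

\title{Concentration of ergotropy under local noisy dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ergotropy is known to concentrate for states sampled from the whole state space. We prove that it also concentrates for states prepared by local dynamics. A battery of $N$ sites, with bounded interaction strength per site, is driven by an arbitrary circuit of bounded-size gates. In each cycle it undergoes independent random one-site channels that are unital on average and strictly contracting in mean square. Fixed deviations of the ergotropy and entropy per site then have probability exponentially small in $N$, uniformly in the initial state and in the number of cycles. For bounded-degree Hamiltonians with extensive energy variance, the late-time charge is macroscopic if and only if the individual channels are nonunital with positive probability. Hilbert--Schmidt and Bures states, by contrast, hold only $O(\sqrt N)$ on average. In periodic finite-range lattice models, the mean late-time charge can be extracted, up to an arbitrarily small loss per site, by acting on blocks of fixed size with a record of only a fixed number of cycles. The proofs rest on a continuity bound for ergotropy in the quantum Wasserstein distance, which has the optimal modulus.
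\end{abstract}

\maketitle

\section{Introduction}

The charge of a quantum battery is usually measured by its ergotropy, the largest average work that a unitary can draw from it \cite{ABN,AF,Camp}. This quantity depends on the entire ordered spectrum of the state, so it can rarely be computed for a mixed many-body state. Hovhannisyan, Simon, and Anders \cite{HSA} therefore approached it statistically. They proved that ergotropy is Lipschitz continuous in the Bures distance, deduced that it concentrates under the Hilbert--Schmidt measure, and found similar behavior numerically for the Bures measure. They also stressed that real systems are unlikely to follow either measure. They asked which kind of randomness makes a macroscopic charge typical, whether an environment can supply it, and how sensitive the extraction protocol is to perturbations of the state.

In this paper, we answer these questions for batteries driven by circuits of bounded-size gates. The noise acts independently on the sites, is unital on average, and contracts in mean square; it may be arbitrarily weak. Our main result, Theorem~\ref{thm:conc}, is that ergotropy and entropy concentrate in every such ensemble, with bounds that do not depend on how long the dynamics has run. Under further locality assumptions, we determine when the charge is macroscopic (Theorem~\ref{thm:macro}), show that it can be extracted locally (Theorem~\ref{thm:extract}), and show that the extracted work has vanishing relative fluctuations (Theorem~\ref{thm:fluct}).

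Two obstacles have to be overcome. First, an error on a single site can make two states orthogonal, so continuity in the trace or Bures distance says nothing about local noise. We replace it by continuity in the quantum Wasserstein distance (Theorem~\ref{thm:cont}). Second, after $T$ cycles the state depends on $NT$ random channels, and the early ones can influence every site. A direct bounded-differences estimate thus becomes useless as $T$ grows. We show that the early cycles carry little information about the final state, and that a small amount of information has a small value as work.

\medskip

Work extraction from noisy noninteracting cells was studied in Ref.~\cite{Tirone}, and Ref.~\cite{SHA} stabilizes a macroscopic charge in models with many-body scars. Loss of memory in circuits is classical for primitive unital noise \cite{ABIN,MSW}, where the state becomes maximally mixed. For nonunital noise and random gates, it has been studied for expectation values \cite{Mele} and for output distributions \cite{Lee,RCS}. Those works do not address concentration of ergotropy. Our gates need not be random, and we prove the memory estimate that we need.

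\section{Continuity of ergotropy}
\label{sec:cont}

The battery has $N$ sites of dimension $q\ge2$, so its dimension is $d=q^N$. Its Hamiltonian $H$ has levels $E_1\le\dots\le E_d$. If $\rho$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, its passive energy and its ergotropy are
\begin{equation}
E^\downarrow(\rho)=\min_U\tr(U\rho U^\dagger H)=\sum_k\lambda_kE_k,
\qquad \erg(\rho)=\tr(\rho H)-E^\downarrow(\rho).
\end{equation}
The first is concave in $\rho$ and the second is convex. We write $\pi$ for the maximally mixed state of any system, $\bar E=\tr(\pi H)$, $S$ for the von Neumann entropy, and $\Delta(\rho)=\ln d-S(\rho)$. The norms $\nrm{\cdot}$, $\nrm{\cdot}_1$, and $\nrm{\cdot}_2$ are the operator, trace, and Hilbert--Schmidt norms. The letter $C$ denotes constants that depend only on $q$ and may change between occurrences.

The local strength of an observable $O$ is
\begin{equation}
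J(O)=\max_i\ \min\{\nrm{O-O'}:\ O'\text{ is Hermitian and acts trivially on site }i\}.
\end{equation}
We let $J>0$ be any upper bound on $J(H)$. For $H=\sum_ah_a$, one can take $J=\max_i\sum_{a\ni i}\nrm{h_a}$, whatever the range of the terms. The quantum Wasserstein distance of order one \cite{DMTL} is
\begin{equation}
\DW(\rho,\sigma)=\max\{\tr[(\rho-\sigma)O]:\ J(O)\le1/2\}.
\end{equation}
It measures on how many sites two states differ. For diagonal states, it is the least expected Hamming distance over all couplings.

For a mixture of unitary operations $\cU$, let $W_\cU(\sigma)=\tr[H(\sigma-\cU(\sigma))]\le\erg(\sigma)$ be the extracted work. The following theorem is proven in Appendix~\ref{app:cont}.

\begin{theorem}\label{thm:cont}
Let $N^{-1/2}\le\epsilon\le1$. For every state $\rho$ there is a mixture of unitaries $\cU$ such that, for all states $\sigma$,
\begin{equation}\label{eq:cont}
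|\erg(\sigma)-\erg(\rho)|+\big[\erg(\sigma)-W_\cU(\sigma)\big]
\le CJ\Big[\epsilon N+\frac{\ln(e/\epsilon)}{\epsilon}\,\DW(\rho,\sigma)\Big].
\end{equation}
In particular, for $1/N\le w\le1$, the choice $\epsilon=\sqrt{w\ln(e/w)}$ bounds the left side by $CNJ\sqrt{w\ln(e/w)}$ whenever $\DW(\rho,\sigma)\le wN$.
\end{theorem}

Thus corrupting a small fraction of the sites changes the charge per site only slightly. Moreover, one protocol remains nearly optimal without knowing which sites were corrupted.

The modulus is optimal up to a constant. Take qubits with $H=\sum_i|1\rangle\langle1|_i$ and fix a small $w$. There are linear codes of covering radius at most $wN$ with $2^Ne^{-Nh(w)+o(N)}$ words, where $h$ is the binary entropy \cite{Cohen}. The uniform state on any coset is within $wN$ of $\pi$, whose ergotropy is zero. Some coset has mean energy at least $N/2$. Its passive state fills a Hamming ball of radius $N/2-\Theta(N\sqrt{w\ln(e/w)})$.

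For entropy, the corresponding result is due to De Palma and Trevisan \cite{DT}. With $w=\DW(\rho,\sigma)/N$, it reads $|S(\rho)-S(\sigma)|\le N[h(w)+w\ln(q^2-1)]$. Since $h(w)+w\ln(q^2-1)\le\mu w+q^2e^{-\mu}$ for all $\mu$, it gives
\begin{equation}\label{eq:Scont}
|S(\rho)-S(\sigma)|\le\epsilon N+\ln(q^2/\epsilon)\,\DW(\rho,\sigma),\qquad0<\epsilon\le1.
\end{equation}

\section{Concentration of ergotropy and entropy}
\label{sec:conc}

Starting from an arbitrary fixed state $\rho_0$, the battery evolves in cycles:
\begin{equation}\label{eq:model}
\rho_s=U_s\,\big(\cN_{s,1}\otimes\dots\otimes\cN_{s,N}\big)(\rho_{s-1})\,U_s^\dagger,\qquad s=1,\dots,T.
\end{equation}
Each $U_s$ is a product of gates on disjoint blocks of at most $b$ sites. The blocks are fixed in advance and may change with $s$. The gates may be deterministic or random, and the $\cN_{s,i}$ are copies of a random one-site channel $\cN$. All gates and channels are independent. Each realization produces its own state $\rho_T$, and $\av{\cdot}$ denotes the average over realizations.

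Throughout, we assume that the noise is unital on average and contracts in mean square. That is, for some $\kappa<1$,
\begin{equation}\label{eq:noise}
\av{\cN(\id)}=\id,\qquad
\av{\nrm{\cN^\dagger(X)}_2^2}\le\kappa\nrm{X}_2^2\quad\text{whenever }\tr X=0.
\end{equation}
The individual channels need not be unital. We measure this by
\begin{equation}
\nu=\tfrac12\av{\nrm{\cN(\pi)-\pi}_1^2}^{1/2}.
\end{equation}

One example is qubit amplitude damping of strength $0<p<1$, directed toward $|0\rangle$ or $|1\rangle$ by a fair coin. It has $\kappa=\max\{1-p,\,1-2p(1-p)\}$ and $\nu=p/2$. Another is any nonunitary channel followed by a Haar-random one-site unitary. Here the Kadison--Schwarz inequality gives $\kappa\le1$, and equality would make the adjoint channel multiplicative, hence unitary. This example includes circuits with fixed nonunitary noise in which every site enters a Haar-random gate in every cycle.

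Let $\ell_t\le b^t$ be a nondecreasing bound on the number of sites in the forward light cone of a site over at most $t$ consecutive cycles. For finite-range gates on a $D$-dimensional lattice, $\ell_t=O(t^D)$.

\begin{theorem}\label{thm:conc}
Assume Eq.~\eqref{eq:noise}. There is a constant $K$, depending only on $q$, $b$, and $\kappa$, with the following property. For $0<\epsilon\le1$, put $\tau=\lceil K\ln(e/\epsilon)\rceil$. Then, for all $N$, $T$, $H$, $\rho_0$, and all circuits as above,
\begin{align}
\prob\big[\,|\erg(\rho_T)-\av{\erg(\rho_T)}|>\epsilon NJ\,\big]
&\le3\exp\Big(-\frac{\epsilon^4N}{K\tau^3\ell_\tau^2}\Big),\label{eq:concE}\\
\prob\big[\,|S(\rho_T)-\av{S(\rho_T)}|>\epsilon N\,\big]
&\le3\exp\Big(-\frac{\epsilon^2N}{K\tau^3\ell_\tau^2}\Big).\label{eq:concS}
\end{align}
\end{theorem}

The denominators do not depend on $N$ or $T$. They are at most polynomial in $1/\epsilon$, and on a lattice they are polylogarithmic. The proof occupies Appendices~\ref{app:memory} and~\ref{app:conc}.

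\section{Implications for many-body systems}
\label{sec:macro}

We now ask how large the typical charge is. The transportation inequality of Ref.~\cite{DMTL} states that $\DW(\rho,\pi)\le\sqrt{N\Delta(\rho)/2}$. Applying it to $\rho$ and to its passive state gives
\begin{equation}\label{eq:deficit}
\erg(\rho)\le J\sqrt{8N\Delta(\rho)}.
\end{equation}
A macroscopic charge therefore requires an extensive entropy deficit. The Hilbert--Schmidt and Bures ensembles have mean purities $2d/(d^2+1)$ and $(5d^2+1)/[2d(d^2+2)]$ \cite{SZ}. Since $\Delta(\rho)\le\ln(d\tr\rho^2)$, both have $\av{\Delta}\le\ln(5/2)$, and so
\begin{equation}
\av{\erg}_{\mathrm{HS}},\ \av{\erg}_{\mathrm{Bures}}\le3J\sqrt N.
\end{equation}
The macroscopic average reported in Ref.~\cite{HSA} was inferred from random-matrix Hamiltonians. It does not carry over to Hamiltonians of bounded local strength. A related $\sqrt N$ scaling was observed in Ref.~\cite{KZ}.

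Local noise behaves differently. Call $H=\sum_ah_a$ \emph{$(r,v)$-regular}, with $v>0$, if each term acts on at most $r$ sites, each site belongs to at most $r$ terms, and $\tr[\pi(H-\bar E)^2]\ge vNJ^2$.

\begin{theorem}\label{thm:macro}
Fix $q$, $b$, and a noise law satisfying Eq.~\eqref{eq:noise}. Along any sequence of batteries, circuits, and initial states with $N\to\infty$ and $T\to\infty$,
\begin{equation}
\limsup\frac{\av{\erg(\rho_T)}}{NJ}\le\frac{C\nu}{\sqrt{1-\kappa}}.
\end{equation}
If the Hamiltonians are $(r,v)$-regular, then also
\begin{equation}
\liminf\frac{\av{\erg(\rho_T)}}{NJ}\ge c_r\,v\,\nu,
\end{equation}
where $c_r>0$ depends only on $r$.
\end{theorem}

The proof is in Appendix~\ref{app:macro}. Together with Theorem~\ref{thm:conc}, it shows that a regular battery is macroscopically charged at late times, with probability exponentially close to one, exactly when $\nu>0$. No choice of gates made independently of the noise can prevent this.

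\section{Work extraction with limited knowledge}

The average state $\av{\rho_T}$ tends to $\pi$, which is passive. As with daemonic ergotropy \cite{Francica}, extracting the charge thus requires some knowledge of the realization. A short record turns out to be enough.

By a \emph{periodic lattice model} we mean a finite-range Hamiltonian and a finite-range circuit on $\mathbb Z^D$ such that the Hamiltonian and the law of each gate layer have a common spatial period. The battery is a cube, with the terms and gates that lie inside it. For such a model we take $J=\sup_i\sum_{a\ni i}\nrm{h_a}$.

\begin{theorem}\label{thm:extract}
Assume Eq.~\eqref{eq:noise}, fix $0<\epsilon\le1$, and let $T\ge\tau$, with $\tau$ as in Theorem~\ref{thm:conc} and $K$ large enough.

(a) For all sufficiently large $N$, there is a mixture of unitaries $\cU$, determined by $H$ and the last $\tau$ cycles, such that
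\begin{equation}\label{eq:extract}
\av{W_\cU(\rho_T)}\ge\av{\erg(\rho_T)}-\epsilon NJ.
\end{equation}

(b) For a periodic lattice model, there is an $M$, independent of $N$, $T$, and $\rho_0$, with the following property. If $M$ divides the side of the battery, Eq.~\eqref{eq:extract} holds for a product of mixtures of unitaries on disjoint cubes of side $M$. Each factor depends only on the terms of $H$ in its cube and on the last $\tau$ cycles within the backward light cone of that cube.
\end{theorem}

The proof is in Appendix~\ref{app:extract}. The benchmark in Eq.~\eqref{eq:extract} allows arbitrary global unitaries and full knowledge of $\rho_0$ and of the history.

\section{Fluctuations within ergotropy}

Even for a fixed state, the extracted work is random. Let $U$ be a unitary that makes $\rho$ passive. Following Ref.~\cite{HSA}, we define
\begin{equation}
\var_\rho(W)=\tr\big[\rho(H-U^\dagger HU)^2\big]-\erg(\rho)^2.
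\end{equation}
For the ensembles simulated there, the noise-to-signal ratio $\sqrt{\var_\rho(W)}/\erg(\rho)$ stays slightly above one. The next theorem, proven in Appendix~\ref{app:fluct}, controls the intrinsic and ensemble fluctuations together. It also expresses the charge through the entropy.

\begin{theorem}\label{thm:fluct}
Fix a noise law satisfying Eq.~\eqref{eq:noise} with $\nu>0$, and suppose $\ell_t\le at^D$ for constants $a$ and $D$. Let $k_*=\lceil e^{\av{S(\rho_T)}}\rceil$. There is a constant $K'$, depending only on $q$, $a$, $D$, and the noise law, such that for $N\ge K'$ and $T\ge K'\ln N$,
\begin{equation}\label{eq:fluct}
\av{\big[\erg(\rho_T)-(\bar E-E_{k_*})\big]^2}+\av{\var_{\rho_T}(W)}\le K'J^2N(\ln N)^{2D+3}.
\end{equation}
\end{theorem}

If $H$ is also regular, Theorem~\ref{thm:macro} then shows that the noise-to-signal ratio is $O(N^{-1/2}(\ln N)^{D+3/2})$ in probability.

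\section{Discussion and outlook}

Concentration of ergotropy does not require randomness spread over the whole state space. Weak, local noise obeying Eq.~\eqref{eq:noise} suffices, for every circuit of bounded-size gates and at all times. On a periodic lattice with a regular Hamiltonian and $\nu>0$, the late-time charge is macroscopic, reproducible, and locally accessible. By Theorem~\ref{thm:cont}, it also survives further errors on a small fraction of the sites.

Our proof uses unitality on average in an essential way. With biased noise, suitable circuits can retain information for exponentially long times \cite{BGH}, and we make no claim of concentration in that case. We have not treated continuous-time evolution, and we do not claim that the power $\epsilon^4$ in Eq.~\eqref{eq:concE} is optimal. It would be interesting to remove the logarithms from Eq.~\eqref{eq:fluct} and to find the limiting distribution of the charge.

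\appendix

\section{Wasserstein continuity of ergotropy}
\label{app:cont}

A Weyl string $P$ is a tensor product of generalized Pauli unitaries, and $|P|$ is its number of nonidentity factors. Averaging conjugation over the $q^2$ Weyl unitaries of site $i$ gives the map $\cT_i(O)=\pi_i\otimes\tr_iO$. Put $\cT_A=\prod_{i\in A}\cT_i$. Since $\nrm{O-\cT_iO}\le2J(O)$, telescoping gives
\begin{equation}\label{eq:twirl}
\nrm{O-\cT_AO}\le2|A|\,J(O).
\end{equation}
Hence $\nrm{H-\bar E}\le2NJ$, and two states with the same marginal outside $A$ satisfy $\DW\le2|A|$. The $\cT_i$ are commuting orthogonal projections for the Hilbert--Schmidt inner product, so
\begin{equation}\label{eq:var}
\tr[\pi(H-\bar E)^2]\le\frac1d\sum_i\nrm{H-\cT_iH}_2^2\le NJ^2.
\end{equation}

We first show that $E_k$ varies slowly with $\ln k$.

\begin{lemma}\label{lem:levels}
For $1\le k\le j\le d/2$,
\begin{equation}\label{eq:levels}
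E_j-E_{\lceil j/2\rceil}\le CJ\sqrt{\frac{N}{\ln(d/j)}},\qquad
E_j-E_k\le CJ\sqrt{N\,[1+\ln(j/k)]}.
\end{equation}
\end{lemma}

\begin{proof}
We use the logarithmic Sobolev inequality for a product of depolarizing semigroups \cite{TPK,MSW}. It states that, for every nonzero $g\ge0$,
\[
\tr(g^2)\,\Delta\big(g^2/\tr g^2\big)\le C\sum_i\nrm{g-\cT_ig}_2^2,
\]
with $C$ independent of $N$. Take $g=(E_j-H)_+$; if $g=0$, there is nothing to prove. Its rank is at most $j$, so the left side is at least $(j/2)(E_j-E_{\lceil j/2\rceil})^2\ln(d/j)$.

On the right, $\nrm{g-\cT_ig}_2^2$ is half the average of $\nrm{[g,P]}_2^2$ over the Weyl unitaries $P$ of site $i$. In the energy basis, $|[g,P]_{mn}|\le|[H,P]_{mn}|$, and $[g,P]_{mn}=0$ if $m,n>j$. Therefore $\nrm{[g,P]}_2^2\le2j\nrm{[H,P]}^2\le8jJ^2$. This proves the first bound.

For the second, put $j_0=j$ and $j_{s+1}=\lceil j_s/2\rceil$. While $j_s\ge2$ we have $j_{s+1}\le2j_s/3$, so $\ln(d/j_s)\ge(s+1)\ln(3/2)$. At most $1+\ln(j/k)/\ln(3/2)$ steps are needed to reach $j_s\le k$. Summing the first bound over these steps proves the claim.
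\end{proof}

Let $m=\lfloor d/2\rfloor$. Put $E_j^\flat=E_j$ for $j\le m$, and let $E_j^\flat$ be the mean of $E_{m+1},\dots,E_d$ for $j>m$. By Eq.~\eqref{eq:var}, this mean exceeds $E_m$ by at most $CJ\sqrt N$. A uniformly random cyclic shift of the levels above $m$ turns $H$ into $H^\flat=\sum_jE_j^\flat|E_j\rangle\langle E_j|$. In particular, $E^\downarrow(\rho)\le\sum_k\lambda_kE_k^\flat$.

For $N^{-1/2}\le\epsilon\le1$, define
\[
\varphi(x)=\min_k\big[E_k+(J/\epsilon)(x-\ln k)_+\big].
\]
This function is nondecreasing and $(J/\epsilon)$-Lipschitz. It satisfies
\begin{equation}\label{eq:phi}
\varphi(\ln j)\le E_j,\qquad E_j^\flat\le\varphi(\ln j)+C\epsilon NJ.
\end{equation}
For $j\le m$, the second inequality follows from Lemma~\ref{lem:levels}, because $C\sqrt{N(1+y)}-y/\epsilon\le C\sqrt N+C^2\epsilon N/4$ for $y\ge0$. For $j>m$, it follows from the case $j=m$.

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
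Let $|k\rangle$ be the eigenvector of $\rho$ for $\lambda_k$, and put $A=\sum_k\ln k\,|k\rangle\langle k|$. We smooth $A$ by a weighted version of the subspace enlargement used in Refs.~\cite{OW,DR,DT}. With $\mu=\ln(q^2/\epsilon^2)$, define
\[
V_x=\mathrm{span}\{P|k\rangle:\ \ln k+\mu|P|\le x\}.
\]
Let $\tilde A$ be the observable whose spectral subspace for $(-\infty,x]$ is $V_x$. We will use the following fact. If each such spectral subspace of $X$ contains the corresponding one of $Y$, then $\varphi(X)\le\varphi(Y)$. This holds because $\varphi$ is, on the spectra, a constant plus a positive combination of increasing step functions. In particular, $\varphi(\tilde A)\le\varphi(A)$, so $\tr[\rho\,\varphi(\tilde A)]\le E^\downarrow(\rho)$.

Let $V_x^{(i)}$ be the span of all operators on site $i$ applied to $V_x$. Then $V_x\subseteq V_x^{(i)}\subseteq V_{x+\mu}$. The observable $\tilde A_i$ with spectral subspaces $V_x^{(i)}$ acts trivially on site $i$, and
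\[
\varphi(\tilde A_i)\le\varphi(\tilde A)\le\varphi(\tilde A_i+\mu)\le\varphi(\tilde A_i)+\mu J/\epsilon.
\]
Thus $J(\varphi(\tilde A))\le\mu J/(2\epsilon)$.

Counting the spanning vectors gives $\dim V_x\le e^x(1+q^2e^{-\mu})^N\le e^{x+\epsilon^2N}$. Hence the $j$th smallest eigenvalue of $\tilde A$ is at least $\ln j-\epsilon^2N$. Let $\cU$ send the corresponding eigenvector to $|E_j\rangle$ and then apply the random cyclic shift. By Eq.~\eqref{eq:phi}, $\cU^\dagger(H)\le\varphi(\tilde A)+C\epsilon NJ$. For every $\sigma$, it follows that
\[
E^\downarrow(\sigma)\le\tr[H\,\cU(\sigma)]\le E^\downarrow(\rho)+C\epsilon NJ+\frac{\mu J}{\epsilon}\DW(\rho,\sigma).
\]
Exchanging $\rho$ and $\sigma$ bounds $E^\downarrow(\rho)-E^\downarrow(\sigma)$ by the same error. Finally, $\erg(\sigma)-W_\cU(\sigma)=\tr[H\,\cU(\sigma)]-E^\downarrow(\sigma)$ and $|\tr[(\rho-\sigma)H]|\le2J\DW(\rho,\sigma)$. These facts give Eq.~\eqref{eq:cont}.
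\end{proof}

The same function $\varphi$ bounds the value of information as work.

\begin{lemma}\label{lem:info}
Let $\rho$ be a random state with mean $\sigma$, and let $\chi=S(\sigma)-\av{S(\rho)}$. For $N^{-1/2}\le\epsilon\le1$,
\begin{equation}
0\le\av{\erg(\rho)}-\erg(\sigma)\le C\epsilon NJ+\frac J\epsilon\big[\chi+\ln(1+\ln d)\big].
\end{equation}
\end{lemma}

\begin{proof}
The middle expression equals $E^\downarrow(\sigma)-\av{E^\downarrow(\rho)}\ge0$. Define $F(\rho)=\sum_k\lambda_k\varphi(\ln k)$ and $\mathcal L(\rho)=\sum_k\lambda_k\ln k$. Equation~\eqref{eq:phi} gives $F\le E^\downarrow\le F+C\epsilon NJ$. We also have
\begin{equation}\label{eq:logrank}
S-\ln(1+\ln d)\le\mathcal L\le S.
\end{equation}
The upper bound follows from $\lambda_k\le1/k$. The lower bound is Gibbs' inequality for the distribution proportional to $1/k$.

The sequence $(J/\epsilon)\ln k-\varphi(\ln k)$ is nondecreasing. Hence $(J/\epsilon)\mathcal L-F$ is the passive energy of some Hamiltonian, and it is concave. This gives
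\[
F(\sigma)-\av{F(\rho)}\le(J/\epsilon)\big[\mathcal L(\sigma)-\av{\mathcal L(\rho)}\big].
\]
Now apply Eq.~\eqref{eq:logrank}.
\end{proof}

\section{Information carried by the early cycles}
\label{app:memory}

For positive operators, not necessarily normalized, write $S(X\Vert Y)=\tr[X(\ln X-\ln Y)]$. The one-site part of the next proof adapts the norm comparison of Gao and Rouz\'e \cite{GR} and the entropy-difference argument of Gao, Junge, LaRacuente, and Li \cite{GJLL}.

\begin{lemma}\label{lem:sdpi}
Let $\Psi$ be a random completely positive one-site map such that $\Psi(\id)=\id$ and $\av{\Psi}$ preserves the trace. Suppose $\av{\nrm{\Psi X}_2^2}\le\theta\nrm{X}_2^2$ for traceless $X$. Let $\omega$ be a state of $N$ sites and a finite system $B$, and let the $\Psi_i$ be independent copies of $\Psi$ acting on the sites. Then
\begin{equation}
\av{S(\Psi_1\cdots\Psi_N\,\omega\,\Vert\,\pi\otimes\omega_B)}\le\eta\,S(\omega\,\Vert\,\pi\otimes\omega_B)
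\end{equation}
with $\eta=2q^2\theta$. If $\theta<1$, this also holds with $\eta=1-(1-\theta)/(11q^2)$.
\end{lemma}

\begin{proof}
By restricting $B$ to the support of $\omega_B$ and using continuity, we may assume $\omega>0$. Applying $\Psi$ while recording its value in a classical register is a quantum channel. Thus data processing reads $\av{S(\Psi X\Vert\Psi Y)}\le S(X\Vert Y)$.

\emph{One site.} Put $\omega'=\pi\otimes\omega_B$ and $X=\omega-\omega'$. For Hermitian $Y$, define
\[
\nrm{Y}_\xi^2=\int_0^\infty\tr\big[Y(\xi+u)^{-1}Y(\xi+u)^{-1}\big]\,du.
\]
This is decreasing in $\xi$ and homogeneous of degree $-1$ in $\xi$. For $Z\ge0$, and for states $\xi>0$ with $\xi_B=\omega_B$,
\begin{equation}\label{eq:bkm}
S(Z\Vert\omega')\le\tr(Z-\omega')+\nrm{Z-\omega'}_{\omega'}^2,\qquad
S(\omega\Vert\xi)\ge\frac{\nrm{\omega-\xi}_{\omega'}^2}{2q^2}.
\end{equation}
The first inequality follows by bounding the operator concave function $\ln Z$ by its tangent at $\omega'$. For the second, differentiation gives $S(\omega\Vert\xi)=\int_0^1s\,\nrm{\omega-\xi}^2_{(1-s)\omega+s\xi}\,ds$. Moreover, $\omega,\xi\le q^2\omega'$, because $\omega'$ is the average of the $q^2$ Weyl conjugates of either state.

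The inner product at $\omega'$ is the tensor product of the Hilbert--Schmidt product on the site with an inner product on $B$. Since $X$ has zero partial trace over the site, $\av{\nrm{\Psi X}_{\omega'}^2}\le\theta\nrm{X}_{\omega'}^2$. Together with Eq.~\eqref{eq:bkm} and $\av{\tr\Psi X}=0$, this gives $\eta=2q^2\theta$.

Now let $\theta<1$, and put
\[
G=S(\omega\Vert\omega')-\av{S(\Psi\omega\Vert\omega')}=\tr(\omega\ln\omega)-\av{\tr(\Psi\omega\ln\Psi\omega)}.
\]
The map $\Gamma=\av{\Psi^\dagger\Psi}$ is a self-adjoint unital channel. On traceless operators its spectrum lies in $[0,\theta]$. For any state $\xi>0$, the operator Jensen inequality gives $\ln\Gamma\xi\ge\av{\Psi^\dagger(\ln\Psi\xi)}$. Hence
\[
S(\omega\Vert\Gamma\xi)\le G+\av{S(\Psi\omega\Vert\Psi\xi)}\le G+S(\omega\Vert\xi).
\]
Iterate this $n=\lceil1/(1-\theta)\rceil\le2/(1-\theta)$ times, starting from $\xi=\omega$. Since $\theta^n\le1/e$, Eq.~\eqref{eq:bkm} yields
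\[
nG\ge S(\omega\Vert\Gamma^n\omega)\ge\frac{(1-1/e)^2}{2q^2}\nrm{X}_{\omega'}^2\ge\frac{(1-1/e)^2}{2q^2}S(\omega\Vert\omega').
\]
This gives the second value of $\eta$, because $(1-1/e)^2/4>1/11$.

\emph{Many sites.} Let $\omega^{(i)}$ be the marginal on the first $i$ sites and $B$, and put $\Omega_i=\Psi_1\cdots\Psi_i\,\omega^{(i)}$. Tracing out site $i$ and averaging over $\Psi_i$ turns $\Omega_i$ into $\Omega_{i-1}$. Therefore
\begin{align*}
\av{S(\Omega_N\Vert\pi\otimes\omega_B)}
&=\sum_i\av{S(\Omega_i\Vert\pi_i\otimes\Omega_{i-1})}
\le\sum_i\av{S(\Psi_i\omega^{(i)}\Vert\pi_i\otimes\omega^{(i-1)})}\\
&\le\eta\sum_iS(\omega^{(i)}\Vert\pi_i\otimes\omega^{(i-1)})=\eta\,S(\omega\Vert\pi\otimes\omega_B).
\end{align*}
The two inequalities are data processing and the one-site bound.
\end{proof}

Let $\Lambda_t$ be the channel formed by the last $t$ cycles. Put $\sigma_t=\Lambda_t(\pi)$ and $\omega_t=(\mathrm{id}\otimes\Lambda_t)(\Phi)$, where $\Phi$ is the maximally entangled state of a reference and the battery. Let $I_t=S(\omega_t\Vert\pi\otimes\sigma_t)$ be the mutual information of $\omega_t$. The noise is unital on average, so averaging $\sigma_{t+1}$ over its earliest cycle gives $\sigma_t$. Thus $(\sigma_t)$ is a martingale with $\sigma_0=\pi$.

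\begin{lemma}\label{lem:memory}
Let $\gamma=(1-\kappa)/(11q^2)$. For $s,t\le T$,
\begin{equation}
\Delta(\av{\rho_s})\le e^{-\gamma s}\ln d,\qquad
\av{I_t}\le2e^{-\gamma t}\ln d,\qquad
\av{\Delta(\sigma_t)}\le C\nu^2N/\gamma.
\end{equation}
\end{lemma}

\begin{proof}
The channel $\av{\cN}$ is unital, so it and its adjoint preserve traceless operators. On these, both have norm at most $\sqrt\kappa$, by Eq.~\eqref{eq:noise} and convexity. Apply Lemma~\ref{lem:sdpi} with $\Psi=\av{\cN}$ and trivial $B$. Averaged gates do not increase $\Delta$, so the first bound follows.

For the second, we move the earliest cycle of $\Lambda_{t+1}$ to the reference by transposition. Then $\omega_{t+1}$ is obtained from $\omega_t$ by a unitary on the reference, followed by independent copies of
\[
\Psi(X)=\big[\cN^\dagger(X^{\mathsf T})\big]^{\mathsf T}
\]
on its sites. The unitary does not change the mutual information. The map $\Psi$ is unital because $\cN$ preserves the trace, and $\av{\Psi}$ preserves the trace because $\av{\cN}$ is unital. Conditionally on $\Lambda_t$, Lemma~\ref{lem:sdpi} with $\theta=\kappa$ gives
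\[
\av{I_{t+1}+S(\sigma_{t+1}\Vert\sigma_t)}=\av{S(\omega_{t+1}\Vert\pi\otimes\sigma_t)}\le(1-\gamma)I_t.
\]
Since $I_0=2\ln d$, the second bound follows.

For the third, use $\Psi'(X)=\pi\tr\Psi(X)$ in place of $\Psi$. The output is then $\pi\otimes\sigma_{t+1}$. For traceless $X$,
\[
\av{\nrm{\Psi'X}_2^2}=q\av{\big|\tr[X^{\mathsf T}(\cN(\pi)-\pi)]\big|^2}\le4q\nu^2\nrm{X}_2^2.
\]
Lemma~\ref{lem:sdpi} thus gives $\av{S(\sigma_{t+1}\Vert\sigma_t)}\le8q^3\nu^2\av{I_t}$. By the martingale property, the left side equals $\av{\Delta(\sigma_{t+1})-\Delta(\sigma_t)}$. Summing over $t$ completes the proof.
\end{proof}

\section{Proof of concentration}
\label{app:conc}

We first show that a bounded number of cycles determines the averages. For $0<\epsilon\le1$, set
\begin{equation}\label{eq:times}
t=\Big\lceil\frac1\gamma\ln\frac{e}{\epsilon^2}\Big\rceil,\qquad
\tau_0=t+\Big\lceil\frac2\gamma\ln\frac{tb^t}{\epsilon^4}\Big\rceil.
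\end{equation}
Then $\tau_0=O(\ln(e/\epsilon))$, with a constant depending only on $q$, $b$, and $\kappa$.

\begin{lemma}\label{lem:means}
Let $T\ge\tau_0$ and $\bar\rho=\av{\rho_{T-t}}$. For every initial state,
\begin{equation}\label{eq:means}
\DW(\Lambda_t\bar\rho,\sigma_t)\le C\epsilon^4N/t,\qquad
|\av{S(\rho_T)}-\av{S(\sigma_t)}|\le C\epsilon^2N,
\end{equation}
where the first bound holds for every realization of $\Lambda_t$. If $\epsilon^2N\ge1+\ln(1+\ln d)$, then also
\begin{equation}\label{eq:meanE}
|\av{\erg(\rho_T)}-\av{\erg(\sigma_t)}|\le C\epsilon NJ.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\Lambda=\Lambda_t$. If $A$ is the forward light cone of site $i$, then $\Lambda^\dagger(\cT_AO)$ acts trivially on $i$. Equation~\eqref{eq:twirl} gives $J(\Lambda^\dagger O)\le2\ell_tJ(O)$. Hence $\Lambda$ expands $\DW$ by at most a factor $2\ell_t$.

Dilate each one-site channel with an environment of dimension $q^2$. Group the $t$ environments of each site into one site of dimension $q^{2t}$. The same light-cone argument then applies to the complementary channel $\Lambda^c$, which outputs these $N$ sites.

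By Lemma~\ref{lem:memory} and the transportation inequality, $\DW(\bar\rho,\pi)\le CNe^{-\gamma(T-t)/2}$. Thus $\DW(\Lambda\bar\rho,\Lambda\pi)$ and $\DW(\Lambda^c\bar\rho,\Lambda^c\pi)$ are both at most $C\epsilon^4N/t$. Equation~\eqref{eq:Scont}, with $\epsilon^2$ in place of $\epsilon$ and local dimension at most $q^{2t}$, gives
\begin{equation}\label{eq:twoS}
|S(\Lambda\bar\rho)-S(\Lambda\pi)|+|S(\Lambda^c\bar\rho)-S(\Lambda^c\pi)|\le C\epsilon^2N.
\end{equation}

Conditionally on $\Lambda$, the state $\rho_T=\Lambda\rho_{T-t}$ has mean $\Lambda\bar\rho$. Let $\chi$ be $S(\Lambda\bar\rho)$ minus the conditional mean of $S(\rho_T)$. Any ensemble with mean $\bar\rho$ can be prepared by measuring the reference of a purification of $\bar\rho$. By data processing, $\chi$ is at most the mutual information between that reference and the output. Therefore
\[
0\le\chi\le S(\bar\rho)+S(\Lambda\bar\rho)-S(\Lambda^c\bar\rho)\le I_t+C\epsilon^2N.
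\]
The last step uses Eq.~\eqref{eq:twoS} and $I_t=\ln d+S(\Lambda\pi)-S(\Lambda^c\pi)$. Lemma~\ref{lem:memory} now gives $\av{\chi}\le C\epsilon^2N$. With Eq.~\eqref{eq:twoS}, this proves the entropy bound.

For ergotropy, Lemma~\ref{lem:info}, applied conditionally on $\Lambda$, gives $0\le\av{\erg(\rho_T)}-\av{\erg(\Lambda\bar\rho)}\le C\epsilon NJ$. Theorem~\ref{thm:cont} gives $|\erg(\Lambda\bar\rho)-\erg(\sigma_t)|\le C\epsilon NJ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Let $f=S$ or $f=\erg/J$. In the second case, assume for now that $\epsilon^2N\ge1+\ln(1+\ln d)$. By Eqs.~\eqref{eq:cont} and~\eqref{eq:Scont},
\[
|f(\rho)-f(\sigma)|\le C\epsilon N+L\,\DW(\rho,\sigma),
\]
where $L=C\ln(e/\epsilon)$ for entropy and $L=C\ln(e/\epsilon)/\epsilon$ for ergotropy. The function $\tilde f(\rho)=\min_\sigma[f(\sigma)+L\,\DW(\rho,\sigma)]$ is $L$-Lipschitz and differs from $f$ by at most $C\epsilon N$.

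Condition on all cycles except the last $\min\{T,\tau_0\}$. At most $2N\tau_0$ independent gates and channels remain. Changing one of them leaves the final marginal unchanged outside a set of at most $\ell_{\tau_0}$ sites. It therefore changes $\tilde f(\rho_T)$ by at most $2L\ell_{\tau_0}$. By McDiarmid's inequality \cite{McD}, $\tilde f(\rho_T)$ is within $\epsilon N$ of its conditional mean, except with probability at most
\[
2\exp\Big(-\frac{\epsilon^2N}{4\tau_0L^2\ell_{\tau_0}^2}\Big).
\]

If $T\le\tau_0$, there was no conditioning. If $T>\tau_0$, apply Lemma~\ref{lem:means} to the last $\tau_0$ cycles, with initial state $\rho_{T-\tau_0}$. For every past, the conditional mean of $f(\rho_T)$ is within $C\epsilon N$ of the fixed number $\av{f(\sigma_t)}$. So is the unconditional mean. In both cases, the displayed expression bounds the probability that $|f(\rho_T)-\av{f(\rho_T)}|>C\epsilon N$.

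Replacing $\epsilon$ by $\epsilon/C$ and taking $K$ large gives Eqs.~\eqref{eq:concE} and~\eqref{eq:concS}. In the excluded range, $\epsilon^4N\le C[1+\ln(1+\ln d)]^2/N\le C$. There the right side of Eq.~\eqref{eq:concE} exceeds one once $K$ is large, so that bound holds trivially.
\end{proof}

\section{The average charge}
\label{app:macro}

Here we prove Theorem~\ref{thm:macro}. Since $\epsilon$ in Eq.~\eqref{eq:meanE} is arbitrary, it suffices to bound $\av{\erg(\sigma_t)}$ uniformly in $t\ge1$. The upper bound follows from Eq.~\eqref{eq:deficit}, Jensen's inequality, and the last bound of Lemma~\ref{lem:memory}.

For the lower bound, assume $\nu>0$. Convexity and the martingale property give
\[
\av{\erg(\sigma_t)}\ge\av{\erg(\sigma_1)}=\bar E-\av{E^\downarrow(\sigma_1)}.
\]
The state $\sigma_1$ has the spectrum of $\bigotimes_i\cN_{T,i}(\pi)$. Draw the noise, and then draw an index $k$ with probability $\lambda_k(\sigma_1)$. The variable $-\ln\lambda_k$ is distributed as a sum of $N$ independent, identically distributed variables. By Pinsker's inequality, each has mean at most $\ln q-2\nu^2$. Since $\ln k\le-\ln\lambda_k$, we have $k\le de^{-\nu^2N}$ with probability $1-o(1)$. As $\nrm{H-\bar E}\le2NJ$, it remains to show that, for large $N$,
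\begin{equation}\label{eq:low}
E_k\le\bar E-c_rv\nu NJ\qquad\text{whenever }k\le de^{-\nu^2N}.
\end{equation}

Write $H-\bar E=\sum_AH_A$, where $H_A$ collects the Weyl strings with support exactly $A\neq\emptyset$. Only subsets of the supports of terms occur. Say that two such sets conflict if some term of $H$ meets both. The conflict graph has degree bounded in terms of $r$. By coloring it, we find a conflict-free family $\mathcal F$ with $\sum_{A\in\mathcal F}\tr(\pi H_A^2)\ge a_rvNJ^2$, where $a_r>0$. Its members are disjoint.

For $A\in\mathcal F$, put $G_A=\sum_{A'\subseteq A}H_{A'}=\cT_{A^c}(H-\cT_AH)$. Then $\nrm{G_A}\le2rJ$ by Eq.~\eqref{eq:twirl}. By orthogonality and Eq.~\eqref{eq:var}, the number $u=\sum_{A\in\mathcal F}\tr(\pi G_A^2)$ lies between $a_rvNJ^2$ and $NJ^2$. With $\beta=\nu/(2rJ)$, consider the state
\[
\xi=\pi\prod_{A\in\mathcal F}(\id-\beta G_A).
\]
Each term of $H$ meets at most one member of $\mathcal F$, so $\tr(\xi H)=\bar E-\beta u$. Also $d\tr\xi^2\le e^{\beta^2u}\le e^{\nu^2N/4}$.

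Let $\Pi$ project onto the energies at most $\bar E-\beta u/2$. Since $H\ge\bar E-2NJ$, we have $\tr(\xi\Pi)\ge\beta u/(4NJ)\ge a_rv\nu/(8r)$. The Cauchy--Schwarz inequality gives
\[
\mathrm{rank}\,\Pi\ge\frac{[\tr(\xi\Pi)]^2}{\tr\xi^2}\ge de^{-\nu^2N}
\]
for large $N$. This proves Eq.~\eqref{eq:low} with $c_r=a_r/(4r)$. \qed

\section{Extraction protocols}
\label{app:extract}

Here we prove Theorem~\ref{thm:extract}. It suffices to obtain an error $C\epsilon NJ$ and then rescale $\epsilon$. Take $t$ and $\bar\rho$ as in Lemma~\ref{lem:means}.

For (a), use the protocol that Theorem~\ref{thm:cont} assigns to $\sigma_t$. It depends on the realization only through $\Lambda_t$. Work is linear in the state, so $\av{W_\cU(\rho_T)}=\av{W_\cU(\Lambda_t\bar\rho)}$. By Eqs.~\eqref{eq:cont} and~\eqref{eq:means}, this is at least $\av{\erg(\sigma_t)}-C\epsilon NJ$. Equation~\eqref{eq:meanE} finishes the proof.

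For (b), tile the battery by cubes $Q$ of side $M$, with $M^D\ge\epsilon^{-2}$. Let $H_Q$ be the sum of the terms inside $Q$, and let $\erg_{\mathrm{loc}}(\rho)$ be the sum of the ergotropies of the marginals $\rho_Q$ with respect to $H_Q$. In each cube, use the protocol of Theorem~\ref{thm:cont} for $(\sigma_t)_Q$ and $H_Q$. This has the required dependence on the data. The definition of $\DW$ gives $\sum_Q\DW(\rho_Q,\sigma_Q)\le\DW(\rho,\sigma)$, so Eq.~\eqref{eq:cont} can be summed over the cubes. As in (a),
\[
\av{W_\cU(\rho_T)}\ge\av{\erg_{\mathrm{loc}}(\sigma_t)}-C\epsilon NJ-O(NJ/M).
\]
The last term accounts for the interactions between cubes.

It remains to compare $\av{\erg_{\mathrm{loc}}(\sigma_t)}$ with $\av{\erg(\sigma_t)}$. Let $l$ be a multiple of the period, and take $M$ to be a multiple of $l$. Divide the cubes into cells of side $l$. Delete all terms of $H$, and all gates of the last $t$ cycles, that join different cells. This changes the Hamiltonian by $O(NJ/l)$ in norm and $\sigma_t$ by $O(t\ell_tN/l)$ in $\DW$. By Theorem~\ref{thm:cont}, we can fix $l$ so that $\erg$ and $\erg_{\mathrm{loc}}$ change by at most $C\epsilon NJ$.

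The cells now have independent, identically distributed random states $\xi$ and the same Hamiltonian $h_0$. Let $\bar s=\av{S(\xi)}$, and let $u(s)$ be the least energy of a cell state with entropy at least $s$. This function is convex, nondecreasing, and continuous. As in Ref.~\cite{AF}, the mean passive energy per cell of $n$ cells tends to $u(\bar s)$, uniformly in the law of $\xi$.

Indeed, subadditivity of entropy and convexity of $u$ give the lower bound. For the upper bound, fix $\delta>0$. Chebyshev's inequality for $-\ln\lambda_k$ shows that the occupied levels have $\ln k\le n(\bar s+\delta)$ with probability $1-O(1/n)$. Now take $n$ copies of an optimal energy-diagonal cell state of entropy at least $\bar s+2\delta$. For large $n$, its typical subspace contains at least $e^{n(\bar s+\delta)}$ levels of energy at most $n[u(\bar s+2\delta)+\delta]$. If $\bar s+2\delta$ exceeds the maximal entropy, use instead that the passive energy is at most the infinite-temperature energy. All variances involved are bounded in terms of $h_0$ and the cell dimension, which gives uniformity.

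Apply this limit to one cube and to the whole battery. For large $M$, the mean passive energies per site differ by at most $\epsilon J$, and the mean initial energies per site are equal. Taking $M$ also large enough for Eq.~\eqref{eq:meanE} and for the boundary term proves (b). \qed

\section{Fluctuations of work}
\label{app:fluct}

Here we prove Theorem~\ref{thm:fluct}. Put $t=\lceil3\gamma^{-1}\ln N\rceil$ and assume $T\ge2t$. Implied constants depend only on the data fixed in the theorem.

\emph{Step 1: reduction to $\sigma_t$.} Let $\bar\rho=\av{\rho_{T-t}}$. Its fidelity with $\pi$ is $(\tr\sqrt{\bar\rho})^2/d\ge e^{-\Delta(\bar\rho)}$. Hence it has a purification $\Phi'$ with $\nrm{\Phi'-\Phi}_1\le2\sqrt{\Delta(\bar\rho)}$. The ensemble of $\rho_{T-t}$ arises by measuring the reference $R$ of $\Phi'$. Contractivity of the trace norm, Pinsker's inequality, and Lemma~\ref{lem:memory} give
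\begin{equation}\label{eq:trace}
\av{\nrm{\rho_T-\sigma_t}_1}\le\av{\nrm{(\mathrm{id}\otimes\Lambda_t)\Phi'-\Phi'_R\otimes\sigma_t}_1}
\le4\sqrt{\Delta(\bar\rho)}+\sqrt{2\av{I_t}}=O(1/N).
\end{equation}
By the Fannes--Audenaert inequality, $\av{S(\rho_T)}=\av{S(\sigma_t)}+O(1)$.

\emph{Step 2: a blowing-up inequality.} Inequalities of this type are known for shallow circuits \cite{OW,AM}; we include a short proof. Fix the realization and an integer $m\ge1$. For a subspace $V$ of the battery, let $V^+$ be the span of all $PV$ with $|P|\le m\ell_t$. Let $\Pi$ and $\Pi'$ project onto $V$ and onto the orthogonal complement of $V^+$. We claim that
\begin{equation}\label{eq:blow}
\tr(\sigma_t\Pi)\,\tr(\sigma_t\Pi')\le e^{-m^2/N}.
\end{equation}

Give each site its own reference and environments. Then $\sigma_t$ has a purification $|\psi\rangle=U\bigotimes_i|0_i\rangle$, where $U$ is a unitary circuit with the same light cones. The operator $\hat n=\sum_iU(\id-|0_i\rangle\langle0_i|)U^\dagger$ has spectrum in $\{0,\dots,N\}$, and $|\psi\rangle$ spans its kernel. Each summand acts on at most $\ell_t$ battery sites, so $\Pi'\hat n^j\Pi=0$ for $j\le m$.

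We may assume that $\Pi|\psi\rangle$ and $\Pi'|\psi\rangle$ are nonzero. Let $|\alpha\rangle$ and $|\alpha'\rangle$ be their normalizations. The polynomial $f(z)=\langle\alpha'|z^{\hat n}|\alpha\rangle$ vanishes to order at least $m$ at $z=1$, and $|f(z)|\le\max\{1,|z|\}^N$. The left side of Eq.~\eqref{eq:blow} equals $|f(0)|^2$. Put
\[
y=\frac mN,\qquad p(z)=y\tanh(y/2)\,\frac{1+z}{1-z},\qquad g(z)=f\big(ze^{p(z)}\big)\,e^{-Np(z)}.
\]
In the unit disc, $\mathrm{Re}\,p>0$ and hence $|g|\le1$. Since $p(e^{-y})=y$, the function $g$ has a zero of order at least $m$ at $e^{-y}$. The Schwarz lemma gives $|g(0)|\le e^{-my}$. Thus $|f(0)|\le e^{Ny^2/2-my}=e^{-m^2/(2N)}$, which proves the claim.

\emph{Step 3: the occupied levels.} We pass from blowing-up to equipartition, as in the classical theory \cite{MS}. Draw $k$ with probability $\lambda_k(\sigma_t)$. Let $k_0$ be the least index with $\sum_{k\le k_0}\lambda_k\ge1/N$, and let $V$ be spanned by the first $k_0$ eigenvectors. For $m=\lceil\sqrt{2N\ln N}\rceil$, Eq.~\eqref{eq:blow} shows that $V^+$ has weight at least $1-1/N$. Also $\dim V^+\le k_0(q^2N)^{m\ell_t}$. By Ky Fan's principle, with probability at least $1-2/N$,
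\[
0\le\ln(k/k_0)\le m\ell_t\ln(q^2N)=O(R_N),\qquad R_N=\sqrt N(\ln N)^{D+3/2}.
\]
Since $0\le\ln k\le\ln d$, the mean $\mathcal L(\sigma_t)$ of $\ln k$ is within $O(R_N)$ of $\ln k_0$. By Eq.~\eqref{eq:logrank}, so is $S(\sigma_t)$.

Changing one gate or channel changes $S(\sigma_t)$ by at most $2\ell_t\ln q$, by subadditivity and the Araki--Lieb inequality. McDiarmid's inequality then puts $S(\sigma_t)$ within $O(R_N)$ of its mean with probability $1-O(1/N)$.

The $\ell^1$ distance between ordered spectra is at most the trace-norm distance. By Step 1, we may therefore draw the realization and then draw $k$ with probability $\lambda_k(\rho_T)$, and obtain
\[
|\ln(k/k_*)|=O(R_N)\qquad\text{with probability }1-O(1/N).
\]

\emph{Step 4: energies.} Concavity gives $\av{S(\sigma_t)}\le\av{S(\sigma_1)}\le\ln d-2\nu^2N$. For large $N$, every index $j$ in the window above therefore has $\ln(d/j)\ge\nu^2N$. By Lemma~\ref{lem:levels}, halving such an index changes the energy by at most $CJ/\nu$. Hence $|E_k-E_{k_*}|=O(JR_N)$ in the window. Outside it, this difference is at most $4NJ$. It follows that
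\[
\av{\sum_k\lambda_k(\rho_T)(E_k-E_{k_*})^2}=O(J^2R_N^2).
\]
Since $\av{\sigma_t}=\pi$, Eqs.~\eqref{eq:var} and~\eqref{eq:trace} also give $\av{\tr[\rho_T(H-\bar E)^2]}=O(NJ^2)$.

Now let $U$ be the unitary that makes $\rho_T$ passive. The left side of Eq.~\eqref{eq:fluct} equals
\[
\av{\tr\Big(\rho_T\big[(H-\bar E)-U^\dagger(H-E_{k_*})U\big]^2\Big)}.
\]
The inequality $(X-Y)^2\le2X^2+2Y^2$ for Hermitian operators and the last two estimates complete the proof. \qed

\end{document}
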